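\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\vt}{\vartheta}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\head}[1]{\medskip\noindent{\it #1}}

\begin{document}

\title{Adaptation and nonlinear parametrization: a sharp $L_p$ threshold for algorithms of finite order, gain and precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a scalar error model with a matched uncertainty given by a known $C^r$ function of $d$ unknown parameters in a cube and of a measured regressor. The regressor has dimension at least two, is bounded in size and rate, and is otherwise arbitrary. We consider deterministic adaptation algorithms of fixed order and bounded gain that use $O(\log T)$ digits per variable on a horizon $T$, to which they may be tuned. Such algorithms can bound the $L_p$ norm of the compensation error independently of $T$, for every $C^r$ parametrization, if and only if $p\geq d/r$. In particular, the $L_2$ guarantee of linear adaptive control extends to all $C^r$ parametrizations exactly when $2r\geq d$. The threshold is attained by a sampled certainty-equivalence algorithm that needs neither domination nor excitation. For $2r<d$ we construct a parametrization for which no locally Lipschitz controller of any finite order has a proper, locally Lipschitz Lyapunov function certifying a square-integrable error.
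\end{abstract}

\noindent{\it Keywords:} adaptive systems, nonlinear parametrization, non-dominating control, exhaustive search, fundamental limitations

\section{Introduction}

When unknown parameters enter a model linearly, gradient adaptation makes the compensation error square integrable. It does so with one integrator per parameter, without high gain and without excitation. For nonlinear parametrization the usual remedy is to damp or dominate the uncertainty (Loh {\it et al.}, 1999; Lin and Qian, 2002). Designs that recover the linear guarantee without domination rely on structure such as monotonicity or convexity (Tyukin {\it et al.}, 2007; Boffi and Slotine, 2021).

Tyukin and van Leeuwen (2004) asked what can be done with neither domination nor structure. They named square integrability of the compensation error as a design goal (their formula (10)), and argued informally that Lyapunov design must fail in general. They then reached a weaker goal by search: a monotone phase variable moves the estimate along a curve until the error enters a dead zone. Related searches appear in (Pomet, 1992; Ilchmann, 1997) and in the observers of Tyukin {\it et al.} (2013).

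This leaves two questions. Can the $L_2$ guarantee be recovered for general parametrizations? And is exhaustive search really necessary? With unlimited memory it is not. One can vote among the models consistent with the past (Littlestone, 1988), and classes with polynomial covering numbers admit bounded cumulative loss (Doron-Arad {\it et al.}, 2026). Recent adaptive controllers for general parametrizations likewise fit the entire history (Li, 2026). A classical adaptive controller, however, has a fixed number of state variables.

We answer both questions for deterministic algorithms of finite order, bounded gain and logarithmic word length, under worst-case regressors of dimension $n\geq2$. For $d$ parameters and smoothness $r$, the best integrability exponent that can always be guaranteed is exactly $d/r$. A search along a Peano curve, supplied with a fixed number of stored measurements, attains this exponent. Its error exceeds a dead zone $\delta$ for a total time $O(\delta^{-d/r})$. Conversely, for a suitable $C^r$ parametrization every algorithm of the class can be made to spend time $\delta^{-d/r+o(1)}$ outside the dead zone, however large its fixed order is. For $r=1$, the regularity assumed by Tyukin and van Leeuwen, this is essentially the cost of testing a $\delta$-grid point by point.

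The following notation is used. The Euclidean norm is $\|\cdot\|$ and the supremum norm is $\|\cdot\|_\infty$. The cardinality of a finite set is $|\cdot|$, and $\operatorname{mes}$ is Lebesgue measure. For a multi-index $\alpha$, $\partial^\alpha$ is the derivative with respect to the parameters. Logarithms are binary. The letters $c,C$ denote positive constants that may change from line to line.

Section 2 defines the class of algorithms and states the problem. Section 3 contains the results, and Section 4 relates them to earlier methods. The proofs are in the Appendix.

\section{Problem Formulation and Preliminaries}

Consider the error model
\begin{equation}\label{model}
\dot\psi=-\varphi(\psi)+e(t)+\upsilon(t),\qquad e(t)=f(\bx(t),\theta)-\hat f(t).
\end{equation}
Here $\psi\in\R$ is the deviation from the control goal, $\upsilon$ is a disturbance, and $\hat f$ is the compensating term of the control. The simplest example is the plant $\dot\psi=f(\bx,\theta)+u+\upsilon$ with $u=-\varphi(\psi)-\hat f$. The signals $\psi$ and $\bx$ are measured, $f$ and $\varphi$ are known, and $\theta$ is unknown. Certainty-equivalence control corresponds to $\hat f=f(\bx,\hat\theta)$.

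\begin{assume}\label{as}
The parameter lies in $\Omega=[0,1]^d$, and $f\in C^r([0,1]^n\times\Omega)$, where $n,d,r\geq1$ are integers. The regressor $\bx:\R_+\to[0,1]^n$ is an arbitrary $1$-Lipschitz function. The function $\varphi$ is globally Lipschitz and $\varphi(\psi)\psi\geq k\psi^2$ for some $k>0$.
\end{assume}

Assumption \ref{as} holds throughout. In the positive results $\bx$ may contain states of the plant, as long as it obeys these bounds. In the negative results it is an external signal.

\begin{defn}\label{alg}
An {\rm algorithm of order $N$} has a memory $\bz(i)\in\R^N$, $i=0,1,\dots$, with $\bz(0)$ prescribed. For $t\in[i,i+1)$ it computes $\hat f(t)$ from $t$, $\bz(i)$ and the restrictions of $\bx,\psi$ to $[i,t]$. It computes $\bz(i+1)$ from $i$, $\bz(i)$ and the restrictions of $\bx,\psi$ to $[i,i+1)$. These maps are deterministic and give a bounded measurable $\hat f$ on each interval. They are otherwise arbitrary.

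The algorithm has {\rm gain $\Gamma$} if, for equal $\bz(i)$ and $\bx$, any two signals $\psi,\psi'$ produce outputs with
\begin{equation}\label{gain}
|\hat f(t)-\hat f'(t)|\leq\Gamma\sup_{[i,t]}|\psi-\psi'|,\qquad t\in[i,i+1).
\end{equation}
{\rm Round-off of level $\varepsilon$} adds arbitrary numbers from $[-\varepsilon,\varepsilon]$ to $\psi$ and to each coordinate of $\bz$ at every time $i\geq1$. The symbols $\psi(i),\bz(i)$ denote the values after round-off.
\end{defn}

By (\ref{gain}) and Picard iteration, the closed loop has a unique solution. This remains true if $f(\bx(t),\theta)$ is replaced by any continuous function of time. The definition covers sampled switching logic, which has gain $0$. It also covers every controller
\begin{equation}\label{ode}
\dot\bz=Z(\bz,\psi,\bx),\qquad \hat f=U(\bz,\psi,\bx)
\end{equation}
with Lipschitz $Z,U$, whose gain is finite by Gronwall's inequality. Overparametrization, dynamic extension and Lipschitz damping terms are therefore allowed.

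\begin{defn}\label{att}
Let $p>0$. The {\rm $L_p$ goal is attainable} for $f$ if there are constants $N,\Gamma,K,C$ with the following property. For each integer $T\geq2$, some algorithm of order $N$ and gain $\Gamma$ ensures
\[
\int_0^T|e(t)|^p\,dt\leq C,\qquad |\psi(i)|,\ \|\bz(i)\|_\infty\leq T^K\quad(i\leq T)
\]
for $\psi(0)=0$, $\upsilon\equiv0$, all $\theta\in\Omega$, all regressors and all round-off of level $T^{-K}$.
\end{defn}

The gain bound excludes suppression of the error by ever stronger feedback. The round-off requirement says that $O(\log T)$ digits per variable suffice. Some such requirement is needed to give the order a meaning, because one exact real number can encode any amount of data. Our question is for which $p$ the $L_p$ goal is attainable for every $f\in C^r$.

\section{Main Results}

We first describe the algorithm. Let $B\geq1$ bound $f$, its derivatives up to order $r$, and its Lipschitz constants in $\bx$ and in $\theta$. Fix a dead zone $\delta\in(0,1]$ and put
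\[
\mathcal M=\{\alpha\in\Z_+^d:\ |\alpha|<r\},\qquad D=|\mathcal M|,\qquad \tau=\frac{\delta}{48D},\qquad \nu=\Big\lceil\frac{8B\sqrt n}{\tau}\Big\rceil .
\]
There is a Peano curve $\eta$ mapping $[0,1]$ onto $\Omega$ such that
\begin{equation}\label{curve}
\|\eta(s)-\eta(s')\|\leq C_\eta|s-s'|^{1/d},\qquad \operatorname{mes}\eta^{-1}(Y)=\operatorname{mes}Y
\end{equation}
for all Borel sets $Y\subset\Omega$, with $C_\eta\geq1$ depending only on $d$ (Milne, 1980). Let $\mathcal G\subset[0,1]$ be the uniform grid whose mesh is the largest power of two not exceeding $(\tau/(BC_\eta))^d$. The phase $s\in\mathcal G$ starts at $0$ and is constant on each interval $[i,i+1)$. The compensation is
\begin{equation}\label{ce}
\hat f(t)=f(\bx(t),\hat\theta),\qquad \hat\theta=\eta(s).
\end{equation}

\head{Measurement.} Put $t_l=i+l/\nu$ and, for $0\leq l<\nu$, compute
\[
\bar e_l=\nu\Big(\psi(t_{l+1}-0)-\psi(t_l)+\int_{t_l}^{t_{l+1}}\varphi(\psi)\,dt\Big).
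\]
Keep the index $l$ with the largest $|\bar e_l|$. Round $\bx(t_l)$ and $\hat f(t_l)+\bar e_l$ to the nearest multiples of $1/\nu$, and call the results $\bar\bx$ and $\bar y$. This pair is the {\it record} of the interval. We identify it with the function
\[
g(\vt)=f(\bar\bx,\vt)-\bar y,\qquad \vt\in\Omega .
\]

\head{Memory.} For every nonempty $A\subset\mathcal M$ there is a register $I_A$ holding $|A|$ records. Initially all of them are empty, which means $g\equiv0$. For a tuple $I$ of $|A|$ records put
\[
\Delta_A(I,\vt)=\big|\det\big(\partial^\alpha g(\vt)\big)_{g\in I,\ \alpha\in A}\big| .
\]

\head{Update.} If the new record satisfies $|g(\hat\theta)|\leq\delta/2$, it is discarded. Otherwise two steps are made at time $i+1$.
\begin{itemize}
\item[(a)] Form a pool from all stored records and the new one. For each $A$, find a tuple $I$ from this pool that maximizes $\Delta_A(I,\hat\theta)$. Replace $I_A$ by $I$ if $\Delta_A(I,\hat\theta)>2\Delta_A(I_A,\hat\theta)$.
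\item[(b)] Move $s$ to the first point $s'\geq s$ of $\mathcal G$ at which every record $g$ now stored satisfies $|g(\eta(s'))|\leq2\tau$.
\end{itemize}
Ties are broken by a fixed rule. At the start of each interval the memory is rounded back to its grids. Write $E_i=\sup_{[i,i+1)}|e|$.

\begin{thm}\label{upper}
This algorithm has gain $0$ and order $1+(n+2)D2^{D-1}$. There are constants $c,C$, depending only on $n,d,r,B$, such that the following holds if $\|\upsilon\|_\infty\leq c\delta$ and the round-off level is at most $c\delta^d$. For all $\theta$, all regressors and all $\psi(0)$:

1) step (b) is always possible, $\|\bz(i)\|_\infty\leq C$, and
\begin{equation}\label{sum}
\sum_{i:\ E_i>\delta}E_i^{\,d/r}\leq C;
\end{equation}

2) the estimate $\hat\theta$ changes at most $C\delta^{-d/r}$ times;

3) if $\psi$ is not subject to round-off, then $\limsup_{t\to\infty}|\psi(t)|\leq2\delta/k$.
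\end{thm}

The control contains no damping term, $k$ may be arbitrarily small, and no excitation is assumed. Neither the order nor the constant in (\ref{sum}) depends on $\delta$. The reason is that rescaling the parameters multiplies $\Delta_A$ by a factor that does not depend on the tuple. Rule (a) therefore retains the most informative records at all scales simultaneously.

Above the critical exponent, the dead zone can be removed altogether.

\begin{cor}\label{single}
Let $\upsilon\equiv0$ and let there be no round-off. There is a single algorithm of the form (\ref{ce}), storing $O(\log(i+2))$ bits at time $i$, with the following properties for all $\theta$, all regressors and all $\psi(0)$: $e\in L_p(\R_+)$ for every $p>d/r$, $\psi(t)\to0$, and $\hat\theta(t)$ has a limit.
\end{cor}

The next theorem shows that no increase of the fixed order improves the exponent.

\begin{thm}\label{lower}
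For all $n\geq2$ and $d,r\geq1$ there is a function $f\in C^r$ with the following property. Given $\Gamma$ and $\varphi$, there are $c,C,\delta_0>0$ such that, for every algorithm of any order $N$ and gain $\Gamma$, every $R\geq2$, every $\delta\in(0,\delta_0]$, and
\begin{equation}\label{time}
T=\Big\lfloor\delta^{-d/r}\,2^{-C\sqrt{(N+1)\log R+\log(1/\delta)}}\Big\rfloor,
\end{equation}
one can choose $\theta$, a regressor and round-off of level $1/R$ for which the solution with $\psi(0)=0$, $\upsilon\equiv0$ satisfies at least one of the following:

1) $\max\{|\psi(i)|,\|\bz(i)\|_\infty\}>R$ for some $i\leq T$;

2) $\operatorname{mes}\{t\in[i,i+1):\ |e(t)|\geq\delta\}\geq c$ for every $i<T$.

\noindent The same statement holds with $\psi$ in place of $e$ in 2).
\end{thm}

For fixed $N$ and $R$ polynomial in $1/\delta$, formula (\ref{time}) gives $T=\delta^{-d/r+o(1)}$. This matches Theorem \ref{upper}, and together they answer the question of Section 2.

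\begin{thm}\label{main}
Let $n\geq2$, $d,r\geq1$ and $p>0$. The $L_p$ goal is attainable in the sense of Definition \ref{att} for every $f\in C^r([0,1]^n\times\Omega)$ if and only if $p\geq d/r$.
\end{thm}

The lower bound also has a consequence that does not mention round-off. It gives a rigorous form to the doubts of Tyukin and van Leeuwen about Lyapunov design.

\begin{cor}\label{lyap}
Let $n\geq2$, $0<p<d/r$, $\upsilon\equiv0$, and let $f$ be the function of Theorem \ref{lower}. Let (\ref{ode}) be a controller of any finite order with locally Lipschitz $Z,U$. Then there is no locally Lipschitz function $V(\bz,\psi,\bx,\theta)\geq0$ such that $V\to\infty$ as $\|(\bz,\psi)\|\to\infty$, uniformly in $\bx,\theta$, and
\[
\dot V\leq-|\psi|^p
\]
almost everywhere along all solutions, for all $\theta$ and all regressors. The same is true for the inequality $\dot V\leq-|e|^p$.
\end{cor}

For $p=2$ this already applies to a $C^1$ model with three parameters.

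The obstruction is one of memory and not of information. To see this, apply the halving rule (Littlestone, 1988). Let $\hat f$ be the lower median of $f(\bx,\eta(s))$ over those $s\in\mathcal G$ that satisfy $|g(\eta(s))|\leq2\tau$ for all stored records. Store a new record whenever $\bar y$ differs from the median at $\bar\bx$ by more than $\delta/2$. Each stored record removes at least half of the remaining grid points. By (\ref{meas}) and (\ref{survive}) in the Appendix, one point always remains, and $E_i>\delta$ forces a record to be stored. Hence $E_i>\delta$ occurs only $O(\log(1/\delta))$ times, and the order is $O(\log(1/\delta))$. By (\ref{time}), order $o(\log(1/\delta))$ with the same word length still requires time $\delta^{-d/r+o(1)}$.

\section{Conclusion}

For algorithms of finite order, gain and precision, the worst-case cost of nonlinear parametrization is governed by the ratio $d/r$. A monotone search along one curve, helped by finitely many records, attains the critical exponent. No other algorithm of the class does better on all $C^r$ parametrizations.

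Several ingredients of Theorem \ref{upper} are borrowed. The monotone phase and the dead zone come from Tyukin and van Leeuwen (2004). Rejection of inconsistent candidates is the principle of unfalsified control (Safonov and Tsao, 1997), and stored data are used in concurrent learning (Chowdhary and Johnson, 2010). The factor $2$ in rule (a) is a hysteresis (Morse {\it et al.}, 1992). Exchanges that increase a determinant underlie barycentric spanners (Awerbuch and Kleinberg, 2008), and determinant growth is used to bound eluder dimension (Russo and Van Roy, 2013). Indexing by sets of multi-indices is reminiscent of Fefferman (2005). What we add is a fixed memory that serves all scales, and the bound at the critical exponent.

Theorem \ref{lower} is closest to the memory--sample lower bounds of Raz (2016) and Garg {\it et al.} (2018). For parity learning, the full exhaustive-search exponent is obtained by a multilevel argument in arXiv:2612.42478. Those results concern independent random inputs. There a learner can wait for the inputs it wants, so the sample complexity is bounded by a fixed power of the number of possible inputs. A planar regressor offers too few inputs for that approach to give the exponent $d/r$ when $d$ is large. The deterministic bounds of Woodruff {\it et al.} (2023) allow unrestricted vectors of expert predictions, and so do not cover a small fixed input set either. Lemma \ref{graph} forces a number of errors that is an arbitrarily high power of the number of inputs. Its random restriction step is in the spirit of resolution lower bounds (Beame and Pitassi, 1996).

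The results have limits. The function in Theorem \ref{lower} is specially constructed, and particular models can be much easier. The theorem does not treat scalar regressors or randomized algorithms. The algorithm of Theorem \ref{upper} is a sampled one, its order grows rapidly with $d$ and $r$, and its computation per update grows as $\delta\to0$. We do not know whether a smooth differential equation can attain the threshold.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. {\it J. Comput. System Sci.} {\bf 74}, 97--114.
\item Beame, P. and T. Pitassi (1996). Simplified and improved resolution lower bounds. {\it Proc. 37th FOCS}.
\item Boffi, N. M. and J.-J. E. Slotine (2021). Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction. {\it Neural Computation} {\bf 33}, 590--673.
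\item Carbery, A., M. Christ and J. Wright (1999). Multidimensional van der Corput and sublevel set estimates. {\it J. Amer. Math. Soc.} {\bf 12}, 981--1015.
\item Chowdhary, G. and E. Johnson (2010). Concurrent learning for convergence in adaptive control without persistency of excitation. {\it Proc. 49th IEEE CDC}.
\item Doron-Arad, I., I. Mehalel and E. Mossel (2026). Online realizable regression and applications for ReLU networks. arXiv:2602.19172.
\item Fefferman, C. (2005). A sharp form of Whitney's extension theorem. {\it Ann. of Math.} {\bf 161}, 509--577.
\item Garg, S., R. Raz and A. Tal (2018). Extractor-based time-space lower bounds for learning. {\it Proc. 50th STOC}.
\item Ilchmann, A. (1997). Universal adaptive stabilization of nonlinear systems. {\it Dynamics and Control} {\bf 7}, 199--213.
\item Li, H. (2026). Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182.
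\item Lin, W. and C. Qian (2002). Adaptive control of nonlinearly parameterized systems: the smooth feedback case. {\it IEEE Trans. Automat. Control} {\bf 47}, 1249--1266.
\item Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. {\it Machine Learning} {\bf 2}, 285--318.
\item Loh, A.-P., A. M. Annaswamy and F. P. Skantze (1999). Adaptation in the presence of a general nonlinear parameterization: an error model approach. {\it IEEE Trans. Automat. Control} {\bf 44}, 1634--1652.
\item {\it Memory and sample complexity of learning parities and Boolean polynomials}. Preprint, arXiv:2612.42478.
\item Milne, S. C. (1980). Peano curves and smoothness of functions. {\it Adv. Math.} {\bf 35}, 129--157.
\item Morse, A. S., D. Q. Mayne and G. C. Goodwin (1992). Applications of hysteresis switching in parameter adaptive control. {\it IEEE Trans. Automat. Control} {\bf 37}, 1343--1354.
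\item Pomet, J.-B. (1992). Remarks on sufficient information for adaptive nonlinear regulation. {\it Proc. 31st IEEE CDC}.
\item Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. {\it Proc. 57th FOCS}. arXiv:1602.05161.
\item Russo, D. and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. {\it Proc. NeurIPS}.
\item Safonov, M. G. and T.-C. Tsao (1997). The unfalsified control concept and learning. {\it IEEE Trans. Automat. Control} {\bf 42}, 843--847.
\item Tyukin, I. and C. van Leeuwen (2004). Adaptation and nonlinear parametrization: nonlinear dynamics prospective. arXiv:math/0412444.
\item Tyukin, I., D. Prokhorov and C. van Leeuwen (2007). Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization. {\it IEEE Trans. Automat. Control} {\bf 52}, 1543--1559.
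\item Tyukin, I., E. Steur, H. Nijmeijer and C. van Leeuwen (2013). Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters. {\it Automatica} {\bf 49}, 2409--2423.
\item Woodruff, D. P., F. Zhang and S. Zhou (2023). On robust streaming for learning with experts: algorithms and lower bounds. {\it Proc. NeurIPS}.
\end{list}
\endgroup

\section{Appendix}

{\it Proof of Theorem \ref{upper}.} Suppose that $\|\upsilon\|_\infty\leq\tau/2$ and that $\hat f=F(\bx)$ on $[i,i+1)$, where $F$ is $B$-Lipschitz. Then $e$ is $2B$-Lipschitz on this interval. By (\ref{model}), $\bar e_l$ is the mean of $e+\upsilon$ over $[t_l,t_{l+1})$, so $|\bar e_l-e(t)|\leq2B/\nu+\tau/2$ there. Rounding of $\bar\bx$ and $\bar y$ contributes at most $(B\sqrt n+1)/\nu$. The choice of $\nu$ gives
\begin{equation}\label{meas}
|g(\theta)|\leq\tau,\qquad \big|\,|F(\bar\bx)-\bar y|-E_i\,\big|\leq\tau .
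\end{equation}
For the compensation (\ref{ce}), $F(\bar\bx)-\bar y=g(\hat\theta)$.

Choose $s^*$ with $\eta(s^*)=\theta$, and let $s^\circ$ be the largest grid point not exceeding $s^*$. By (\ref{curve}) and (\ref{meas}),
\begin{equation}\label{survive}
|g(\eta(s^\circ))|\leq2\tau\quad\text{for every record }g.
\end{equation}
Hence step (b) is always possible and $s\leq s^\circ$.

The memory consists of $s$ and $D2^{D-1}$ records. Each record has $n+1$ coordinates and a flag indicating whether it is empty. These numbers are bounded by $B+1$ and lie on grids of mesh at least $c\delta^d$. Round-off smaller than half of this mesh is removed by rounding. The gain is $0$ because $\hat f$ does not depend on $\psi$ within an interval.

To prove (\ref{sum}) we need two lemmas. The first is an elementary case of known sublevel set estimates (Carbery {\it et al.}, 1999).

\begin{lem}\label{sub}
Let $Y$ be a convex subset of the unit ball of $\R^d$. Suppose that the derivatives of $G$ up to order $|\alpha|+1$ are bounded by $C_1$ on $Y$, and that $|\partial^\alpha G|\geq1/2$ on $Y$. Then, for all $\lambda>0$,
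\[
\operatorname{mes}\{\xi\in Y:\ |G(\xi)|\leq\lambda\}\leq C(d,\alpha,C_1)\,\lambda^{3^{-|\alpha|}}.
\]
\end{lem}

{\it Proof of Lemma \ref{sub}.} We may assume $\lambda<1/2$. For $\alpha=0$ the set is empty. Otherwise choose $l$ with $\alpha_l>0$ and put $\zeta=\lambda^{1/3}$. By induction, applied to $\partial_lG$, the set where $|\partial_lG|\leq\zeta$ has measure at most $C\lambda^{3^{-|\alpha|}}$.

Divide each section of $Y$ parallel to the $l$-th axis into at most $C/\zeta$ segments, on each of which $\partial_lG$ varies by at most $\zeta/2$. If a segment contains a point with $|\partial_lG|>\zeta$, then $G$ is monotone on it with slope at least $\zeta/2$ in modulus. So $|G|\leq\lambda$ on a part of length at most $4\lambda/\zeta$. By Fubini's theorem these parts have total measure at most $C\lambda/\zeta^2=C\lambda^{1/3}$. $\square$

\begin{lem}\label{key}
Let $0\leq s_1\leq s_2\leq\dots\leq1$ and $\vt_m=\eta(s_m)$. Let $g_1,g_2,\dots$ be functions whose derivatives of orders $0,\dots,r$ are bounded by $B_1$ on $\Omega$. Starting with empty registers, apply rule (a) at step $m$ with the point $\vt_m$ and the new record $g_m$. Suppose that
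\[
e_m:=|g_m(\vt_m)|>24D\tau,\qquad |g(\vt_m)|\leq2\tau\ \text{ for all $g$ in the registers just before step $m$}.
\]
Then $\sum_m e_m^{d/r}\leq C(d,r,B_1)$.
\end{lem}

{\it Proof of Lemma \ref{key}.} It suffices to treat finite sequences. Let $\mathcal P_m$ be the pool at step $m$, and let $I_A^m$ be the registers after that step. Rule (a) ensures that
\begin{equation}\label{half}
\Delta_A(I,\vt_m)\leq2\Delta_A(I_A^m,\vt_m)\quad\text{for all $A$ and all tuples $I$ from }\mathcal P_m .
\end{equation}
For $h>0$ define the scaled jet $\bv_h(g,\vt)=\big(h^{|\alpha|-r}\partial^\alpha g(\vt)\big)_{\alpha\in\mathcal M}$. Let $\kappa\in(0,1/2]$ be a small constant. If $\|\vt'-\vt\|\leq2\kappa h$, Taylor's formula gives
\begin{equation}\label{taylor}
\bv_h(g,\vt')=P\,\bv_h(g,\vt)+\mathbf w_g,\qquad \|P-\mathrm{Id}\|\leq C\kappa,\quad \|\mathbf w_g\|\leq C\kappa,
\end{equation}
where the matrix $P$ does not depend on $g$. Steps 1 and 2 each require $\kappa$ to be small in terms of $d,r,B_1$.

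\head{Step 1. Large errors in a small region increase a determinant.} Fix $h$ with $h^r\geq2\tau$. Let $\Delta_{A,h}$ be defined like $\Delta_A$, but with scaled jets. It differs from $\Delta_A$ by a factor depending only on $A$ and $h$. Put
\[
\Psi_m=\max\{1,\ \max_A\Delta_{A,h}(I_A^m,\vt_m)\},\qquad
\Psi_m^-=\max\{1,\ \max_A\Delta_{A,h}(I_A^{m-1},\vt_m)\}.
\]
By (\ref{half}), every minor of the matrix with rows $\bv_h(g,\vt_m)$, $g\in\mathcal P_m$, is at most $2\Psi_m$ in modulus.

Call step $m$ {\it $h$-large} if $e_m\geq6Dh^r$. For such a step,
\begin{equation}\label{grow}
\Psi_m\geq3\Psi_m^- .
\end{equation}
Indeed, consider the coordinate vectors of $\R^D$ together with the scaled jets at $\vt_m$ of the records in the registers just before step $m$. Choose among them a basis of maximal absolute determinant. This determinant is at least $\Psi_m^-$. The coordinate $\alpha=0$ of each basis vector is at most $1$ in modulus, whereas that of $\bv_h(g_m,\vt_m)$ is at least $6D$. So some coefficient of the latter vector in this basis is at least $6$ in modulus. Exchanging the corresponding basis vector for it gives a determinant of modulus at least $6\Psi_m^-$. This is a minor of the jets of the pool, which proves (\ref{grow}).

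Next, if $\|\vt-\vt_m\|\leq\kappa h$, then for every $A$
\begin{equation}\label{stable}
|\Delta_{A,h}(I_A^m,\vt)-\Delta_{A,h}(I_A^m,\vt_m)|\leq\Psi_m/4 .
\end{equation}
To see this, expand the exterior product of the vectors (\ref{taylor}) over $g\in I_A^m$. The exterior powers of $P$ differ from the identity by at most $C\kappa$. The exterior product of any subfamily of the vectors $\bv_h(g,\vt_m)$, including the empty one, has norm at most $C\Psi_m$. The product therefore changes by at most $C\kappa\Psi_m$, and (\ref{stable}) holds for small $\kappa$.

Now let $m<m'$ and let $\{\vt_m,\dots,\vt_{m'}\}$ have diameter at most $\kappa h$. We claim that
\begin{equation}\label{persist}
\Psi_{m'}^-\geq\tfrac34\Psi_m .
\end{equation}
Use induction on $m'-m$. The case $\Psi_m=1$ is trivial, so let $A$ attain $\Psi_m$. If register $A$ is not replaced strictly between steps $m$ and $m'$, apply (\ref{stable}). Otherwise let $m''$ be its first replacement. Rule (a) and (\ref{stable}) give $\Psi_{m''}\geq2\cdot\frac34\Psi_m$, and the induction hypothesis for $m'',m'$ proves the claim.

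By (\ref{grow}) and (\ref{persist}), $\Psi$ at least doubles from one $h$-large step to the next in any run of consecutive steps of diameter at most $\kappa h$. The number of $h$-large steps in such a run is thus at most
\begin{equation}\label{run}
1+\log\max_m\Psi_m ,
\end{equation}
where the maximum is taken over the run.

\head{Step 2. Locally, the estimates lie in a thin set.} Put
\[
\rho_m=\max_{\alpha\in\mathcal M}\Delta_{\{\alpha\}}(I^m_{\{\alpha\}},\vt_m)^{1/(r-|\alpha|)} .
\]
By (\ref{half}),
\begin{equation}\label{size}
|\partial^\alpha g(\vt_m)|\leq2\rho_m^{r-|\alpha|}\qquad(g\in\mathcal P_m,\ \alpha\in\mathcal M).
\end{equation}
In particular $e_m\leq2\rho_m^r$, and $0<\rho_m\leq C$.

Divide the steps into consecutive {\it epochs}. An epoch starting at $m_0$ has scale $\rho=\rho_{m_0}$. It continues as long as $\rho_m\leq2\rho$ and
\[
s_m\in\mathcal J:=[s_{m_0},\ s_{m_0}+(\kappa\rho/C_\eta)^d]\cap[0,1].
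\]
The convex set $\mathcal B=\{\vt\in\Omega:\|\vt-\vt_{m_0}\|\leq\kappa\rho\}$ contains $\eta(\mathcal J)$. For $m$ in the epoch and $g\in\mathcal P_m$, inequality (\ref{size}) gives $\|\bv_\rho(g,\vt_m)\|_\infty\leq2^{r+1}$. By (\ref{taylor}), with $\kappa$ small, each coordinate of $\bv_\rho(g,\cdot)$ varies by at most $1/8$ on $\mathcal B$.

Let $\alpha$ attain $\rho_{m_0}$. Call {\it guards} the records occupying register $\{\alpha\}$ after the steps of this epoch. Put $a(g)=\rho^{|\alpha|-r}|\partial^\alpha g(\vt_{m_0})|$. The first guard has $a=1$. If a guard $g$ with $a(g)\geq1$ is replaced by $g'$, then
\[
a(g')\geq2\big(a(g)-\tfrac18\big)-\tfrac18\geq a(g)+\tfrac58 .
\]
Since $a\leq2^{r+1}+1/8$, there are at most $C$ guards, and all of them have $a\geq1$.

For a guard $g$, the function $G(\xi)=\rho^{-r}g(\vt_{m_0}+\rho\xi)$ has derivatives up to order $r$ bounded by $C$ on the rescaled set $\mathcal B$, and $|\partial^\alpha G|\geq7/8$ there. With $\gamma=3^{-r}$, Lemma \ref{sub} and these bounds give
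\begin{equation}\label{thin}
\operatorname{mes}\{\vt\in\mathcal B:\ |g(\vt)|\leq\lambda\rho^r\}\leq C\lambda^\gamma\rho^d,\qquad \sup_{\mathcal B}\|\nabla g\|\leq C\rho^{r-1}.
\end{equation}

\head{Step 3. Summation.} Let $h^r\geq2\tau$ and $h\leq2\rho$. Cut $\mathcal J$ into pieces of length $(\kappa h/C_\eta)^d$, the last one possibly shorter. The image of each piece has diameter at most $\kappa h$.

Suppose a piece contains $s_m$ for a step $m>m_0$ of the epoch. The guard present just before this step satisfies $|g(\vt_m)|\leq2\tau\leq h^r$. Hence $|g|\leq Ch\rho^{r-1}$ on the image of the piece. By (\ref{thin}) and (\ref{curve}), such pieces have total length at most $C(h/\rho)^\gamma\rho^d$. The epoch therefore visits at most $C(2\rho/h)^{d-\gamma}$ pieces.

By (\ref{size}), $\Psi_m\leq C(2\rho/h)^{rD}$ throughout the epoch. The steps in one piece are consecutive, so (\ref{run}) bounds the number of $h$-large steps in the epoch by
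\[
C(2\rho/h)^{d-\gamma}\big(1+\log(2\rho/h)\big).
\]
For each step choose $h\in\{2^{l/r}:l\in\Z\}$ with $6Dh^r\leq e_m<12Dh^r$. Then $h^r>2\tau$ and $h\leq2\rho$. Summing over these values of $h$ gives
\[
\sum_{m\text{ in the epoch}}e_m^{d/r}\leq C\rho^d\sum_{h\leq2\rho}\Big(\frac h{2\rho}\Big)^\gamma\Big(1+\log\frac{2\rho}h\Big)\leq C\rho^d .
\]

Call an epoch {\it terminal} if it is the last one or if the next phase lies outside $\mathcal J$. The phase is monotone and confined to $[0,1]$, and $\rho\leq C$. So the sum of $\rho^d$ over the terminal epochs is at most $C$. Every other epoch is followed by one whose scale is more than twice as large. Hence the sum of $\rho^d$ over all epochs is at most twice the sum over the terminal ones. $\square$

\medskip
We return to the theorem. By (\ref{meas}), the records satisfy the bounds of Lemma \ref{key} with $B_1=2B+1$. The updates satisfy its other hypotheses, because $\delta/2=24D\tau$ and because of step (b). Each update contributes at least $(\delta/2)^{d/r}$ to the sum in the lemma, which proves 2). If $E_i>\delta$, then (\ref{meas}) gives $|g(\hat\theta)|\geq E_i/2>\delta/2$. An update takes place, and (\ref{sum}) follows. Finally, $E_i\leq\delta$ for all large $i$. Then $\frac{d}{dt}|\psi|\leq-k|\psi|+2\delta$ almost everywhere, which gives 3). $\square$

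\head{Proof of Corollary \ref{single}.} Use copies $l=0,1,\dots$ of the algorithm with dead zones $\delta_l=2^{-2^l}$, tolerances $\tau_l=\delta_l/(48D)$ and one common phase. On $[i,i+1)$ the active copies are those with $l\leq L(i)$, where $L(i)$ is the least $l$ with $\delta_l\leq(i+2)^{-r}$. Each active copy forms its own record $g^l$. Only the least $l$ with $|g^l(\hat\theta)|>\delta_l/2$, if there is one, applies rule (a). The phase then moves forward on the grid of copy $L(i)$ to the first point at which the stored records of every active copy $l'$ are at most $2\tau_{l'}$ in modulus.

The grids are nested. As in (\ref{survive}), the move is always possible and $s\leq s^*$. The memory occupies $\sum_{l\leq L(i)}O(2^l)=O(\log(i+2))$ bits.

Lemma \ref{key} applies to each copy separately. When copy $l$ is updated, (\ref{meas}) gives $E_i\leq2|g^l(\hat\theta)|$. Also $E_i\leq\delta_{l-1}$, by the minimality of $l$, where we put $\delta_{-1}=2B$. When no copy is updated, $E_i\leq(i+2)^{-r}$. For $p>d/r$ we obtain
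\[
\sum_iE_i^p\leq C\sum_{l\geq0}\delta_{l-1}^{\,p-d/r}+\sum_i(i+2)^{-rp}<\infty .
\]
Thus $e\in L_p$ and $e\to0$, whence $\psi\to0$. The phase is monotone and bounded, so $\hat\theta=\eta(s)$ converges. $\square$

\head{Proof of Theorem \ref{lower}.} We first prove a combinatorial statement. For an integer $j$ let
\[
X=\{0,\dots,2^j-1\},\qquad \Theta=X^d,\qquad M=|\Theta|=2^{jd}.
\]
Elements of $X$ are called {\it addresses}. A {\it pattern} $\pi$ is a set of pairs $(a,y)\in X\times\{-1,1\}$ with distinct addresses. Given a matrix $H:X\times\Theta\to\{-1,1\}$ and a set $S\subset\Theta$, put
\[
[\pi]=\{\beta\in\Theta:\ H(a,\beta)=y\ \text{ for all }(a,y)\in\pi\},\qquad \mu(S,\pi)=2^{|\pi|}\,|S\cap[\pi]| .
\]
A pattern {\it avoids} a set if none of its addresses lies in that set. In the next two lemmas $j\geq j_0$, where $j_0=j_0(d)$ is sufficiently large.

\begin{lem}\label{matrix}
There is a matrix $H=H_j$ with the following property. Let $q$ be an integer with $\sqrt j\leq q\leq j$, and let $Q=2^q$. For every $S\subset\Theta$ there is a set $\Ex(S)\subset X$ with $|\Ex(S)|\leq Q^5$ such that
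\begin{equation}\label{equi}
\big|\mu(S,\sigma)-|S|\big|\leq|S|/Q+Q^6
\end{equation}
for every pattern $\sigma$ that has $|\sigma|\leq q$ and avoids $\Ex(S)$.
\end{lem}

{\it Proof of Lemma \ref{matrix}.} If $|S|<Q^5$, take $\Ex(S)=\emptyset$. To treat larger sets, choose the entries of $H$ independently and uniformly. Fix $q$ and a set $S$ of size $m\geq Q^5$. Call a pattern $\sigma$ with $|\sigma|\leq q$ {\it bad} if $|\mu(S,\sigma)-m|>m/Q$. By Hoeffding's inequality, this has probability at most $2\exp(-2m/Q^4)$.

There are at most $2^{(j+2)j}$ patterns with $|\sigma|\leq q$, and patterns with disjoint address sets are bad independently. Put $L=\lfloor Q^5/q\rfloor$. The probability that there are $L$ bad patterns with disjoint address sets is at most
\[
\big(2^{(j+2)j+1}\exp(-2m/Q^4)\big)^L\leq\exp(-mL/Q^4)\leq M^{-2m}.
\]
Here we used $m/Q^4\geq Q\geq2^{\sqrt j}$ and $L/Q^4\geq Q/(2j)\geq2jd$. The sum over all $S$ and $q$ is at most $j\sum_{m\geq1}M^{-m}<1$. So for some $H$ none of these events occurs. Let $\Ex(S)$ consist of the addresses of a maximal family of bad patterns with disjoint address sets. It has at most $qL\leq Q^5$ elements, and no bad pattern avoids it. $\square$

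\medskip
A {\it program of width $2^b$} is a directed graph with layers $0,1,2,\dots$, each containing at most $2^b$ nodes. Layer $0$ consists of the root. For every node and every address $a$ there is one edge to the next layer, labelled by a pair $(a,y)$. A path is {\it consistent with} $\beta$ if $H_j(a,\beta)=y$ for all its labels.

\begin{lem}\label{graph}
There is a constant $C_d$ such that every program of width $2^b$ has a path from the root, of length at least $\lfloor M2^{-C_d\sqrt{b+j}}\rfloor$, that is consistent with some $\beta\in\Theta$.
\end{lem}

{\it Proof of Lemma \ref{graph}.} Put
\[
q=\lceil\sqrt{b+j}\,\rceil,\qquad Q=2^q,\qquad J=\lceil5(d+1)q^2/j\rceil .
\]
If $q>j/(30d)$, the assertion is trivial for $C_d\geq60d^2$. Assume therefore that $q\leq j/(30d)$. Then $10\leq J\leq6(d+1)q^2/j$ and $2J\leq q$.

Let $\pi\subset\pi'$ be patterns such that $|\pi'|\leq q$ and $\pi'\setminus\pi$ avoids $\Ex(S\cap[\pi])$. Applying (\ref{equi}) to $S\cap[\pi]$ and multiplying by $2^{|\pi|}$ gives
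\begin{equation}\label{compare}
|\mu(S,\pi')-\mu(S,\pi)|\leq\mu(S,\pi)/Q+Q^7 .
\end{equation}

For a node $w$, let $U_w$ be the set of all $\beta$ consistent with at least one path from the root to $w$. We must find a deep node with $U_w\neq\emptyset$. The path by which we find that node need not itself be consistent. Only layers $0,\dots,M$ will be used, and they contain at most $2^{(d+1)q^2}$ nodes.

\head{Step 1. Shortening of patterns.} A {\it chain} for $S$ is a sequence $(a_1,y_1),\dots,(a_J,y_J)$ with distinct addresses such that
\[
a_l\in\Ex\big(S\cap[\{(a_1,y_1),\dots,(a_{l-1},y_{l-1})\}]\big),\qquad l=1,\dots,J .
\]
Each $S$ has at most $(2Q^5)^J$ chains. Choose $X'\subset X$ uniformly among the sets of size $Q^7$. A given chain has all its addresses in $X'$ with probability at most $(Q^72^{-j})^J$. The expected number of such chains, summed over all sets $S=U_w\setminus U_{w'}$, is at most
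\[
2^{2(d+1)q^2}\,2^{(12q+1-j)J}\leq2^{2(d+1)q^2-jJ/2}<1 .
\]
Fix a set $X'$ for which there are none.

Let $S=U_w\setminus U_{w'}$, and let $\pi'$ be a pattern with addresses in $X'$ and $|\pi'|\leq2J$. Start with $\pi=\emptyset$. As long as some pair of $\pi'\setminus\pi$ has its address in $\Ex(S\cap[\pi])$, add that pair to $\pi$. This stops after fewer than $J$ additions, since otherwise it would produce a chain. We obtain $\pi\subset\pi'$ with $|\pi|<J$ for which (\ref{compare}) holds.

\head{Step 2. Induction over time scales.} Put $\Lambda=2^{J+6}$ and $K_\ell=Q^7(\Lambda Q)^\ell$. Let $\ell_*$ be the largest integer with $K_{\ell_*}\leq M/4$. Then $0\leq\ell_*\leq jd/q$ and $Q^{\ell_*}\leq M$. We prove the following for $0\leq\ell\leq\ell_*$.

\begin{quote}
Let $w$ be a node in a layer numbered at most $M-Q^\ell$, and let $\mathcal F\subset X$ satisfy $|\mathcal F|\leq2Q^5(\ell_*-\ell+1)$. Then there are a node $w'$, lying $Q^\ell$ layers after $w$, and a pattern $\pi$ with addresses in $X'\setminus\mathcal F$, such that $|\pi|<J$ and $\mu(U_w\setminus U_{w'},\pi)\leq K_\ell$.
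\end{quote}

Let $\ell=0$. Since $j$ is large, $|\mathcal F|<Q^7$, and we can choose $a\in X'\setminus\mathcal F$. Let the corresponding edge have label $(a,y)$ and end $w'$, and put $\pi=\{(a,y)\}$. Then $U_w\cap[\pi]\subset U_{w'}$, so $\mu(U_w\setminus U_{w'},\pi)=0$.

Suppose that the statement holds for some $\ell<\ell_*$, and let $w,\mathcal F$ be admissible for $\ell+1$. We construct nodes $w_l$ and patterns $\pi_l$, $l=0,\dots,Q$, starting from $w_0=w$ and $\pi_0=\emptyset$. Write
\[
S_l=U_w\setminus U_{w_l},\qquad \mu_l=\mu(S_l,\pi_l),\qquad\text{so that }\mu_0=0 .
\]
Apply the induction hypothesis at $w_{l-1}$, enlarging $\mathcal F$ by the addresses of $\pi_{l-1}$ and by $\Ex(S_{l-1}\cap[\pi_{l-1}])$. This adds at most $J+Q^5\leq2Q^5$ addresses, as permitted. We obtain a node $w_l$ and a pattern $\sigma$. The union $\pi'=\pi_{l-1}\cup\sigma$ is a pattern with addresses in $X'\setminus\mathcal F$, and $|\pi'|\leq2J$. Since $S_l\subset S_{l-1}\cup(U_{w_{l-1}}\setminus U_{w_l})$, inequality (\ref{compare}) gives
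\[
\mu(S_l,\pi')\leq(1+1/Q)\mu_{l-1}+Q^7+2^JK_\ell .
\]
Let $\pi_l\subset\pi'$ be the shortening of $\pi'$ for $S_l$ given by Step 1. Then
\[
(1-1/Q)\mu_l-Q^7\leq\mu(S_l,\pi').
\]
As $K_\ell\geq Q^7$, these inequalities imply
\[
\mu_l\leq\frac{Q+1}{Q-1}\,\mu_{l-1}+4\cdot2^JK_\ell .
\]
Since $\big(\frac{Q+1}{Q-1}\big)^Q\leq9$, we get $\mu_Q\leq36\cdot2^JQK_\ell\leq K_{\ell+1}$. The node $w_Q$ and the pattern $\pi_Q$ complete the induction.

\head{Step 3. Conclusion.} Apply the statement with $\ell=\ell_*$, with the root as $w$, and with $\mathcal F=\Ex(\Theta)$. Here $U_w=\Theta$. If $U_{w'}$ were empty, we would have $\mu(\Theta,\pi)\leq M/4$. But (\ref{equi}) gives $\mu(\Theta,\pi)\geq M-M/Q-Q^6\geq M/2$. Hence $U_{w'}\neq\emptyset$, and there is a consistent path of length $Q^{\ell_*}$. By the maximality of $\ell_*$ and the bounds on $J$,
\[
Q^{\ell_*}>\frac{M}{4Q^8\Lambda^{\ell_*+1}},\qquad
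\log\Lambda^{\ell_*+1}\leq2J\cdot\frac{2jd}q\leq24d(d+1)q .
\]
Since $q\leq2\sqrt{b+j}$, the lemma follows. $\square$

\head{The parametrization.} Choose $\omega\in C^\infty(\R)$ that is positive on $(0,1)$, zero elsewhere, nondecreasing on $[0,1/2]$, and equal to $1$ at $1/2$. Put $\lambda_j=2^{-jr}/j$ and
\begin{equation}\label{hard}
f(\bx,\theta)=\sum_{j\geq j_0}\lambda_j\,\omega(2^jx_2-1)\sum_{a,\beta}H_j(a,\beta)\,\omega(2^{j+2}x_1-a)\prod_{l=1}^d\omega(2^j\theta_l-\beta_l).
\end{equation}
The supports of the terms have disjoint interiors. The derivatives up to order $r$ of the $j$-th summand are $O(1/j)$. The series therefore converges in $C^r$.

Fix $j$ and put $\theta^\beta=2^{-j}(\beta_1+\frac12,\dots,\beta_d+\frac12)$. To an address $a$ associate the following loop of the regressor on $[i,i+1]$. It starts at $(x_1,x_2)=(0,2^{-j})$, and all other coordinates stay at zero. In the first quarter of the interval, $x_1$ moves uniformly to $2^{-j-2}(a+\frac12)$. In the second quarter, $x_2$ moves uniformly to $\frac32\,2^{-j}$. The second half retraces this path. Concatenations of such loops are $1$-Lipschitz, and on each loop
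\[
f(\bx(t),\theta^\beta)=H_j(a,\beta)\,\lambda_j\,\chi(t-i).
\]
Here $\chi=0$ on $[0,\frac14]$, $\chi(t)=\omega(2t-\frac12)$ on $[\frac14,\frac12]$, and $\chi(1-t)=\chi(t)$.

\head{One of the two signs causes an error.} Fix $\bz(i)$, $\psi(i)$ and $a$. Let $\psi^\pm,e^\pm$ be the responses on this loop when the uncertainty equals $\pm\lambda_j\chi(t-i)$. Let $L_\varphi$ be the Lipschitz constant of $\varphi$, and put
\[
t_*=\frac{1}{4\max\{1,\Gamma+L_\varphi\}},\qquad t'=i+\tfrac14,\qquad
W(t)=\sup_{[i,t]}|\psi^+-\psi^-|,\qquad Y(t)=\int_i^t\chi(\xi-i)\,d\xi .
\]
The responses coincide until $t'$. For $t\in[t',t'+t_*]$, equations (\ref{model}) and (\ref{gain}) give
\[
|\psi^+(t)-\psi^-(t)-2\lambda_jY(t)|\leq W(t)/4 .
\]
Hence $W\leq\frac83\lambda_jY$ and $\psi^+-\psi^-\geq\lambda_jY$. On this interval $\chi$ is nondecreasing, so $Y(t)\leq t_*\chi(t-i)$. Consequently
\[
e^+-e^-\geq2\lambda_j\chi-\Gamma W\geq\lambda_j\chi\geq\lambda_jY .
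\]
Put $c_1=\frac12Y(t'+t_*/2)$. This number lies in $(0,1)$ and does not depend on $i$ or $j$. Both differences are at least $2c_1\lambda_j$ on $[t'+t_*/2,\,t'+t_*]$. So for at least one sign $y$ we have $|e^y|\geq c_1\lambda_j$ on a set of measure at least $t_*/4$. The same holds for $\psi$, possibly with the other sign.

\head{Reduction to a program.} Let $j$ be the largest integer with $c_1\lambda_j\geq\delta$. For small $\delta$,
\begin{equation}\label{level}
j_0\leq j\leq\log(1/\delta),\qquad M=2^{jd}\geq c\,\big(\delta\log(1/\delta)\big)^{-d/r}.
\end{equation}
Let the round-off move $(\bz,\psi)$ to a nearest point of $R^{-1}\Z^{N+1}$. Take $(\bz(0),0)$ as the root. Each later layer consists of the lattice points in $[-R,R]^{N+1}$ and one overflow node. The width is at most $2^b$ with $b=4(N+1)\log R$.

For an ordinary node and an address $a$, label the edge by $(a,y)$, where $y$ is the sign found above. The edge leads to the rounded final state of the corresponding response, or to the overflow node if that state is outside the cube. Edges from an overflow node have arbitrary signs and lead to the next overflow node.

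By Lemma \ref{graph} and (\ref{level}), some $\beta$ is consistent with a path from the root of length (\ref{time}), provided $C$ is large enough. Take $\theta=\theta^\beta$ and concatenate the loops of this path. By consistency, the actual closed loop follows the path until an overflow occurs. If one occurs, alternative 1) holds. Otherwise 2) holds with $c=t_*/4$. For the statement about $\psi$, label the edges by the signs found for $\psi$. $\square$

\head{Proof of Theorem \ref{main}.} Let $p\geq d/r$. Given $T\geq2$, apply Theorem \ref{upper} with $\delta=T^{-r/d}$. For a large fixed $K$ we have $T^{-K}\leq c\delta^d$. By (\ref{sum}),
\[
\int_0^T|e|^{d/r}dt\leq C+T\delta^{d/r}=C+1 .
\]
Since $|e|\leq2B$, the integral of $|e|^p$ is bounded as well. The memory is bounded, and $|\psi(i+1)|\leq\exp(-k)|\psi(i)|+2B+1$. So the range condition of Definition \ref{att} also holds for large $K$.

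Now let $p<d/r$, and suppose that the goal is attainable for the function (\ref{hard}). We may assume $K\geq1$. For a large horizon $T'$, apply Theorem \ref{lower} to the corresponding algorithm, with $\delta=(T')^{-r/d}$ and $R=(T')^K$. Then (\ref{time}) gives $T=(T')^{1-o(1)}\leq T'$. Alternative 1) is excluded by Definition \ref{att}. Therefore
\[
\int_0^{T'}|e|^pdt\geq c\,\delta^pT=(T')^{1-pr/d-o(1)}\to\infty ,
\]
a contradiction. $\square$

\head{Proof of Corollary \ref{lyap}.} Suppose that $V$ exists. Fix $\bz(0)$ and put $V_0=\max_{\bx,\theta}V(\bz(0),0,\bx,\theta)$. Choose $R_0\geq2$ such that $V\leq V_0+1$ implies $\|(\bz,\psi)\|_\infty\leq R_0$. Let $L\geq1$ be a Lipschitz constant of $V$ in $(\bz,\psi)$, for the supremum norm, on the cube of radius $R_0+1$. Compose $Z$ and $U$ with the projection onto this cube. The resulting controller is globally Lipschitz, so it has finite gain, and it agrees with the original one inside the cube.

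Apply Theorem \ref{lower} to it with $R=LR_0\delta^{-d/r}$ and $\delta$ small. Each round-off increases $V$ by at most $L/R\leq1/T$. By induction over the unit intervals, $V\leq V_0+1$ on $[0,T]$, the state stays in the cube of radius $R_0$, and
\[
\int_0^T|\psi|^pdt\leq V_0+1 .
\]
Alternative 1) is thus excluded. Alternative 2) bounds the same integral from below by $c\delta^pT=\delta^{p-d/r+o(1)}$, which is unbounded as $\delta\to0$. This is a contradiction. The argument for $e$ is identical. $\square$

\end{document}
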